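# Logarithmic hardness for Markov random fields with convex priors on vector labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study first order Markov Random Fields with labels in $\{0,\dots,k-1\}^d$, where $d\ge2$ is fixed, and with arbitrary nonnegative data terms and edge weights. Let the prior be an even convex function that vanishes at the origin. If it depends on a single linear form, one minimum cut finds the optimum. We prove that in every other case, for each sufficiently large $k$, it is NP-hard to approximate the minimum energy within a factor $c\log k$, where $c>0$ depends only on the prior. For norms this is tight up to a constant. Hence the logarithmic approximation ratio known for metric labeling is optimal already for total variation with two channels. The proof needs no hardness result beyond the PCP theorem. We also determine the best ratio, up to a constant, for every prior comparable to a positive, nondecreasing, doubling function of the distance between labels.

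## 1 Introduction

Ishikawa [8] showed that a first order Markov Random Field (MRF) with a convex prior on linearly ordered labels can be minimized exactly, whatever the data term. He named the need for a linear order as a limitation and gave color as the example. Motion vectors raise the same difficulty, and convex relaxations have since been developed for such labels (Lellmann and Schnörr [13]; Laude et al. [12]). Exact algorithms are not to be expected, in view of the classification of Kolmogorov and Živný [11]. One might still hope that a convex prior on two or three channels can be handled within a constant factor. For the prior $|x^1|+|x^2|$, after all, each channel alone is solved by a minimum cut. This paper shows that the hope fails unless P = NP, and measures by how much.

When the prior is a norm, the problem is a case of *metric labeling*. For a label set $L$, the method of Kleinberg and Tardos [10], with the tree embeddings of Fakcharoenphol, Rao, and Talwar [6], achieves the ratio $O(\log|L|)$. Special metrics admit constant ratios, for instance the Potts model (Boykov, Veksler, and Zabih [3]; [10]) and the truncated linear metric on a line (Chekuri, Khanna, Naor, and Zosin [4]).

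The closest lower bounds concern label metrics built for the purpose. Chuzhoy and Naor [5] proved that no constant ratio holds for all metrics unless P = NP. They also excluded the ratio $(\log N)^{1/2-\delta}$ on instances of size $N$, unless NP has quasi-polynomial time algorithms. Karloff, Khot, Mehta, and Rabani [9] found metrics on which the relaxation of [4] has gap $\Omega(\log|L|)$, and Manokaran, Naor, Raghavendra, and Schwartz [15] turned such gaps into hardness by a reduction from unique games. Stronger hardness is known for unrestricted pair terms (Li, Shekhovtsov, and Huber [14]). For labels in the plane, the theorem of Naor and Schechtman [16] on earthmover distance, sharpened in [7], obstructs rounding schemes that preserve marginals exactly. It does not give a lower bound for arbitrary algorithms.

We prove NP-hardness within $\Omega(\log|L|)$, without unique games, for any fixed norm on a square grid of labels. The same bound holds for every even convex prior that vanishes at the origin and does not reduce to one dimension (Theorem 2). For priors comparable to a positive, nondecreasing, doubling function of the distance, we give matching upper and lower bounds (Theorem 3). With $k$ levels per channel, the best ratio is of order $\log k$ for total variation and of order $k$ for the quadratic prior. Both priors are exactly solvable with one channel. The lower bounds of Theorem 3 also hold on 8-neighbor pixel grids with edge-dependent weights.

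The idea is as follows. Two channels suffice to encode a constraint satisfaction problem so that a violated constraint forces the label to jump. We superpose about $\log k$ such encodings at geometrically increasing scales. On an ordinary product graph this gains nothing, because the intended solution also pays once for each scale. We instead cut the product along the level sets of the intended solutions, and weight each resulting wall by the *largest* of its normalized projections. One edge then serves all scales at once.

Section 2 defines the problem and the classes of priors. Section 3 builds the graph, which does not depend on the prior. Section 4 draws the consequences for the priors.

## 2 Markov Random Fields with Vector Labels

Fix $d\ge2$ and let $L=\{0,\dots,k-1\}^d$. We write $\|\cdot\|$ for the maximum norm and use superscripts for channels. An instance consists of an undirected graph $(V,\mathcal E)$, weights $\alpha_{uv}\ge0$, and a data term $h:V\times L\to[0,\infty)$, all rational. A configuration $X\in L^V$ has the energy

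$$E(X)=\sum_{\{u,v\}\in\mathcal E}\alpha_{uv}\,g(X_u-X_v)+\sum_{v\in V}h(v,X_v). \tag{1}$$

The prior $g$ is fixed, even, and nonnegative, with $g(0)=0$. An algorithm has ratio $\rho$ if the energy of its output is at most $\rho\min E$. For a randomized algorithm we mean the expected energy. In the algorithms, we assume that the values of $g$ on $L-L$ are given and that arithmetic on them is exact.

**Definition.** *A convex prior $g:\mathbf R^d\to\mathbf R$ is a ridge prior if $g(x)=\psi(\langle w,x\rangle)$ for a vector $w$ and a convex function $\psi$ on $\mathbf R$.*

**Definition.** *A prior $g$, convex or not, is regular with profile $\varphi$ and constant $D$ if $\varphi$ is a positive nondecreasing function on the positive integers and*

$$\varphi(2r)\le D\varphi(r),\qquad \varphi(\|x\|)\le g(x)\le D\varphi(\|x\|)$$

*for all integers $r\geq1$ and all nonzero $x\in\mathbf Z^d$.*

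The best ratio for a regular prior will turn out to be, up to a constant,

$$\rho_\varphi(k)=\max_{s\in\{1,\dots,k\}}\ \frac{s}{\varphi(s)}\sum_{r=s}^{k}\frac{\varphi(r)}{r^2}. \tag{2}$$

Taking $s=1$ shows that $\rho_\varphi(k)\ge1$. The following examples, in which $p$ is fixed and $2\le T\le k$, follow directly from (2).

| Prior | $\varphi(r)$ | Order of $\rho_\varphi(k)$ |
|---|---|---|
| Potts, sublinear power | $r^p,\ 0\le p<1$ | $1$ |
| truncated linear | $\min(r,T)$ | $\log T$ |
| any norm | $r$ | $\log k$ |
| truncated quadratic | $\min(r^2,T^2)$ | $T$ |
| superlinear power | $r^p,\ p>1$ | $k^{p-1}$ |

To treat all priors together, we record how much edge weight carries jumps of each size:

$$W_X(r)=\sum_{\{u,v\}\in\mathcal E:\ \|X_u-X_v\|\ge r}\alpha_{uv}.$$

## 3 Encoding Constraints in an MRF

Throughout this section the labels have two channels.

### 3.1 Constraint Systems

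Let $A=\{0,1,2\}$. A *constraint system* has two disjoint sets of variables $Y_1,Y_2$ and a list of $m\geq1$ constraints. A constraint is a triple $e=(y_1,y_2,R_e)$, where $y_1\in Y_1$, $y_2\in Y_2$, and $R_e\subset A^2$ is nonempty. For an assignment $\sigma:Y_1\cup Y_2\to A$, put $\sigma(e)=(\sigma(y_1),\sigma(y_2))$. The constraint is satisfied if $\sigma(e)\in R_e$.

We use the following consequence of the PCP theorem [1], due to Petrank [17]. There is a constant $\gamma\in(0,1/2)$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $2\gamma$ of the edges monochromatic.

Given a graph, let $Y_1$ and $Y_2$ be two copies of its vertex set. For each edge $uv$, oriented arbitrarily, introduce the two constraints $u_1\ne v_2$ and $v_1=v_2$. If the edge is monochromatic in the first copy, one of them fails. Call a system *far* if every assignment violates at least $\gamma m$ constraints. It is therefore NP-hard to distinguish satisfiable systems from far ones.

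### 3.2 The Graph

Let $B=400$, suppose $k\ge3B^2$, and put

$$J=\lfloor\log_B(k/3)\rfloor\ge2,\qquad r_j=B^j\quad(j=1,\dots,J).$$

We call $r_j$ the $j$-th *scale*. Note that

$$\sum_{i<j}r_i<r_j/399. \tag{3}$$

For $t\in[0,1]$, define two linear maps of the plane:

$$\pi_{1,t}(a)=(a^1,\ t\,a^2),\qquad \pi_{2,t}(a)=(t\,a^1,\ a^2).$$

Thus $\pi_{b,t}$ keeps channel $b$. It erases the other channel when $t=0$, and it is the identity when $t=1$.

A *leg* is a pair $(e,b)$ of a constraint $e=(y_1,y_2,R_e)$ and a channel $b\in\{1,2\}$. We picture it as an interval that starts at the variable $y_b$, where $t=0$, and ends at the constraint, where $t=1$.

A *cell* is a sequence of $J$ legs $(e_1,b_1),\dots,(e_J,b_J)$, together with its own copy of the cube $[0,1]^J$. There are $(2m)^J$ cells. For a point $t$ of the cube and a sequence $a=(a_1,\dots,a_J)\in(A^2)^J$, let

$$p(t;a)=\sum_{j=1}^J r_j\,\pi_{b_j,t_j}(a_j)\in\mathbf R^2. \tag{4}$$

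Each channel of $p(\cdot\,;a)$ is an affine function of the form

$$f(t)=f_0+\sum_{j=1}^J\lambda_jr_jt_j,\qquad f_0\in\mathbf Z,\quad\lambda_j\in\{0,1,2\}. \tag{5}$$

Remove from the open cube all points at which one of these functions, for any $a$ and either channel, takes a value in $\mathbf Z+\frac12$. A constant function (5) is an integer, so the removed set consists of finitely many hyperplanes. We call the connected components that remain *chambers*. The vertices of our graph are the chambers of all the cells.

Let $[\,\cdot\,]$ denote rounding of each channel to the nearest integer. For a chamber $v$, the point

$$q_v(a)=[\,p(t;a)\,],\qquad t\in v,$$

does not depend on the choice of $t$. Its channels lie between $0$ and $2\sum_jr_j<3B^J\le k$, so it is a label.

### 3.3 Lists

The data term will confine each vertex to a list of labels. For a chamber $v$ of the cell with legs $(e_j,b_j)$, the list is

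$$S_v=\{q_v(a)\mid a\in R_{e_1}\times\dots\times R_{e_J}\}.$$

A configuration is *admissible* if $X_v\in S_v$ for all $v$.

Every assignment $\sigma$, satisfying or not, defines a configuration

$$X^\sigma_v=q_v\big(\sigma(e_1),\dots,\sigma(e_J)\big). \tag{6}$$

If $\sigma$ satisfies all the constraints, then $X^\sigma$ is admissible.

### 3.4 Link Edges

Two distinct chambers $u,v$, of the same or different cells, are joined by a *link* of weight $1$ if $X_u^\sigma=X_v^\sigma$ for every assignment $\sigma$. Links hold the cells together, and the configurations (6) pay nothing for them. The condition involves at most $4J$ variables, so it can be checked by enumeration.

### 3.5 Wall Edges

A *wall* is a $(J-1)$-dimensional intersection $F$ of the closures of two chambers of the same cell. Let $|F|_j$ be the $(J-1)$-dimensional volume of the projection of $F$ along the $j$-th axis. We join the two chambers by an edge of weight

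$$\alpha(F)=\frac1{4\,(2m)^J}\ \max_{1\le j\le J}\frac{|F|_j}{r_j}. \tag{7}$$

If the chambers are also linked, the weights add. Measuring area by the dual graph of a subdivision is a known device (Sullivan [19]). What matters here is that (7) takes a maximum over the scales. A sum would lose a factor of order $J$ in the following bound.

**Proposition 1.** *For every assignment $\sigma$, we have $W_{X^\sigma}(1)\le1$ and $W_{X^\sigma}(2)=0$.*

*Proof.* Fix a cell and a channel. Let $f$ be that channel of $p(\cdot\,;\sigma(e_1),\dots,\sigma(e_J))$, written as in (5). Across a wall, this channel of $X^\sigma$ changes only if the wall lies in the set $\{f\in\mathbf Z+\frac12\}$, and then it changes by one. Since links carry no change, $W_{X^\sigma}(2)=0$.

Suppose $f$ is not constant, and choose $j$ with the largest $\lambda_j$. A wall $F$ in a level set of $f$ has the normal vector $(\lambda_1r_1,\dots,\lambda_Jr_J)$. The numbers $|F|_i$ are proportional to the entries of this vector. Hence the maximum in (7) is attained at the same index $j$ for all these walls.

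Along a segment that crosses the cube parallel to the $j$-th axis, $f$ increases by the integer $\lambda_jr_j$. Almost every such segment therefore meets exactly $\lambda_jr_j$ of these walls. Integrating over the segments gives

$$\sum_{F\subset\{f\in\mathbf Z+1/2\}}\frac{|F|_j}{r_j}=\lambda_j\le2 .$$

Summing over the two channels and the $(2m)^J$ cells, we obtain $W_{X^\sigma}(1)\le1$. □

### 3.6 Interpretation of Configurations

We now read assignments out of an arbitrary admissible configuration, one scale at a time. Fix $j$. A *context* is a choice of the legs $(e_i,b_i)$ and the coordinates $t_i$ for all $i\ne j$. In a random context, these choices are uniform and independent.

The coarser scales could mask the $j$-th term of (4). We call a context *separated* if

$$\Big\|\sum_{i>j}r_i\,\pi_{b_i,t_i}(\delta_i)\Big\|>3r_j \tag{8}$$

for every nonzero sequence $(\delta_i)_{i>j}$ with $\delta_i\in\{-2,\dots,2\}^2$. For $j=J$ the condition is empty.

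**Lemma 1.** *A random context is separated with probability at least $1/2$.*

*Proof.* Fix the legs and a nonzero sequence $\delta$. Let $i$ be the largest index with $\delta_i\ne0$.

If channel $b_i$ of $\delta_i$ is nonzero, then by (3) that channel of the sum in (8) has absolute value at least $r_i-2r_i/399>3r_j$. Otherwise the other channel of $\delta_i$ is nonzero. That channel of the sum is an affine function of $t_i$ whose slope has absolute value at least $r_i$. It lies in $[-3r_j,3r_j]$ with probability at most $6r_j/r_i$.

At most $25^{i-j}$ sequences have largest index $i$. The probability of failure is thus at most

$$6\sum_{n\ge1}(25/400)^n=2/5. \qquad\square$$

**Lemma 2.** *Fix a separated context and a channel $b$. Complete the context in two ways, with $b_j=b$ both times, but with arbitrary constraints and arbitrary coordinates $t_j,t_j'$. Let $t,t'$ be the resulting points. If $a,a'\in(A^2)^J$ satisfy*

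$$\big\|\,[p(t;a)]-[p(t';a')]\,\big\|<r_j/2,$$

*then $a_j$ and $a'_j$ agree in channel $b$.*

*Proof.* Each $\pi_{b_i,t_i}$ maps $A^2$ into $[0,2]^2$. The terms with $i<j$ and the rounding therefore change the difference by at most $2r_j/399+1<r_j/2$ in all. So the part of $p(t;a)-p(t';a')$ that comes from the indices $i\ge j$ has norm less than $r_j$.

If $a_i\ne a_i'$ for some $i>j$, then by (8) this part has norm greater than $3r_j-2r_j$, a contradiction. Hence the terms with $i>j$ cancel. Channel $b$ of the remaining term is $r_j$ times channel $b$ of $a_j-a_j'$. That integer must be zero. □

**Proposition 2.** *If the system is far, then every admissible configuration $X$ satisfies*

$$W_X(r_j/2)\ge\frac{\gamma}{16\,r_j}\qquad(j=1,\dots,J).$$

*Proof.* Fix $j$. Call an edge *long* if the labels at its ends are at distance at least $r_j/2$. A link has weight $1$, so we may assume that no link is long. For each chamber $v$, choose a *witness* $a(v)\in R_{e_1}\times\dots\times R_{e_J}$ with $X_v=q_v(a(v))$.

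Fix a separated context. Each leg $(e,b)$, placed in position $j$, determines a cell and a segment $0\le t_j\le1$ in its cube. Outside a null set of contexts, all $2m$ segments have the following two properties.

* Their endpoints lie on none of the removed hyperplanes. Indeed, at $t_j=0$ or $t_j=1$, a function (5) is either a nonconstant affine function of the other coordinates or an integer.
* They lie in none of these hyperplanes and meet no intersection of two distinct ones.

Assume both properties. Each segment then visits a sequence of chambers in which consecutive chambers share a wall that the segment crosses. For the first and last chambers, $q_v$ can be evaluated at the corresponding endpoint.

Consider the legs that start at a variable $y\in Y_b$. At $t_j=0$, the vector $\pi_{b,0}(\sigma(e))$ has $\sigma(y)$ in channel $b$ and zero in the other channel, regardless of $e$. The first chambers of these legs are therefore linked to one another. By Lemma 2, channel $b$ of $a(v)_j$ has the same value for all these chambers $v$. Call this value $\tau(y)$. Giving arbitrary values to the variables that occur in no constraint, we obtain an assignment $\tau$.

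Now let $e=(y_1,y_2,R_e)$ be a constraint such that neither of its two segments crosses a long wall. Let $v_b$ be the last chamber of the segment of $(e,b)$. Applying Lemma 2 at each wall of the segment shows that channel $b$ of $a(v_b)_j$ equals $\tau(y_b)$.

Since $\pi_{1,1}=\pi_{2,1}$, the chambers $v_1$ and $v_2$ are linked. For the same reason, the value of $p$ at $t_j=1$ does not depend on $b_j$, so Lemma 2 applies to this pair with either channel. Thus $a(v_1)_j=a(v_2)_j$, and

$$\tau(e)=a(v_1)_j\in R_e.$$

It follows that every constraint violated by $\tau$ has a segment that crosses a long wall. The system is far, so at least $\gamma m$ of the $2m$ segments do so.

Choose the context and the $j$-th leg at random. By Lemma 1, the segment crosses a long wall with probability at least $\gamma/4$. It crosses any given wall $F$ with probability $(2m)^{-J}|F|_j$, which is at most $4r_j\alpha(F)$ by (7). Therefore

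$$\gamma/4\le4r_j\sum_{F\text{ long}}\alpha(F)\le4r_j\,W_X(r_j/2). \qquad\square$$

Put $c=\gamma/(32B)$, and let $1\le r\le ck$. Since $r_J>k/(3B)$, there is a least $j$ with $r\le r_j/2$, and it satisfies $r_j\le2Br$. Proposition 2 then gives $W_X(r)\ge c/r$.

It remains to bound the time of the construction. Each cell has at most $2\cdot9^Jk=k^{O(1)}$ hyperplanes, in dimension $J=O(\log k)$. The faces of their arrangement can be listed and triangulated in time $k^{O(J)}$. This also gives the volumes in (7), which are rational. There are $(2m)^J$ cells, and the lists and links are found by enumeration. We summarize the section.

**Theorem 1.** *There are absolute constants $c>0$ and $k_0\geq 1/c$ with the following property. For $k\ge k_0$, a constraint system with $m$ constraints can be mapped, in time $(mk)^{O(\log k)}$, to a graph with nonnegative rational weights and nonempty lists $S_v\subset\{0,\dots,k-1\}^2$, such that:*

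1. *if the system is satisfiable, some admissible $X$ has $W_X(1)\le1$ and $W_X(2)=0$;*
2. *if the system is far, every admissible $X$ has $W_X(r)\ge c/r$ for all $1\le r\le ck$.*

## 4 From Jumps to Energies

For fixed $k$, the map of Theorem 1 takes polynomial time. To obtain an instance of (1), we place the lists in two of the $d$ channels and set the other channels to zero. We let $h(v,\cdot)$ be zero on the list of $v$ and equal to a constant $M$ elsewhere. If $M$ exceeds the lower bound that we prove for admissible configurations, that bound holds for all configurations.

### 4.1 Convex Priors

Let $g:\mathbf R^d\to\mathbf R$ be even and convex, with $g(0)=0$.

First suppose that $g(x)=\psi(\langle w,x\rangle)$ is a ridge prior. This case is known (Ishikawa [8]; Schlesinger and Flach [18]), and we recall the reason. Number the labels so that their inner products with $w$ satisfy $w_1\le w_2\le\cdots$, and put $\theta(i,j)=\psi(w_i-w_j)$. For $i,j\ge2$, convexity gives

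$$\beta(i,j)=\theta(i-1,j)+\theta(i,j-1)-\theta(i,j)-\theta(i-1,j-1)\ge0 .$$

Up to a function of $i$ and a function of $j$, the value $\theta(i,j)$ equals $\sum_{2\le i'\le i}\sum_{j'>j}\beta(i',j')$. This is the cost of a cut between two columns of Ishikawa's graph whose penalty edges have the capacities $\beta$. One minimum cut therefore minimizes (1).

Now suppose that $g$ is not a ridge prior. By convexity, the set

$$U=\{u\mid g(tu)=0\text{ for all }t\in\mathbf R\}$$

is a linear subspace. For $u\in U$ and $0<\varepsilon<1$,

$$g(x+u)\le(1-\varepsilon)\,g\big(x/(1-\varepsilon)\big)+\varepsilon\, g(u/\varepsilon).$$

Letting $\varepsilon\to0$, and doing the same for $-u$, we find $g(x+u)=g(x)$. As $g$ is not a ridge prior, $\mathbf R^d/U$ has dimension at least two. Some two coordinate vectors thus span a plane that meets $U$ only at the origin. We place the lists in these two channels.

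In this plane, the zero set of $g$ is closed, convex, and symmetric, and contains no line through the origin. It is therefore bounded. Hence $g$ has a positive minimum on the set $\|x\|=r_0$ for some positive integer $r_0$. By convexity there is $\kappa>0$ such that $g(x)\ge\kappa\|x\|$ whenever $x$ lies in the plane and $\|x\|\ge r_0$.

If the system is satisfiable, the minimum energy is at most $\max_{\|x\|\le1}g(x)$, which does not depend on $k$. If the system is far and $ck\geq r_0$, every admissible $X$ has

$$E(X)\ge\kappa\sum_{r=r_0}^{\lfloor ck\rfloor}W_X(r)\ge\kappa c\,\ln\frac{ck}{r_0}.$$

This establishes the dichotomy.

**Theorem 2.** *Let $d\geq2$, and let $g:\mathbf R^d\to\mathbf R$ be even and convex, with $g(0)=0$. If $g$ is a ridge prior, the energy (1) is minimized exactly by one minimum cut in a graph of polynomial size. Otherwise there are constants $c_g>0$ and $k_g$ such that, for every fixed $k\ge k_g$, it is NP-hard to approximate the minimum of (1) within the factor $c_g\log k$.*

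The construction also allows $k$ to grow. Take $g(x)=|x^1|+|x^2|$ and $k=\max(m,k_0)$. The instance has size $N\le m^{O(\log m)}$, and the gap is $\Omega(\log m)$. So when $k$ is part of the input, no deterministic polynomial time algorithm has ratio $o(\sqrt{\log N})$ for this prior, unless $\mathrm{NP}\subset\mathrm{DTIME}(n^{O(\log n)})$.

### 4.2 Regular Priors

Let $g$ be regular with profile $\varphi$ and constant $D$. Write $\rho=\rho_\varphi(k)$ and set $\varphi(0)=0$.

**The lower bound.** Let $s$ attain the maximum in (2), and put

$$k'=\lfloor k/s\rfloor,\qquad Q(R)=\sum_{i=1}^R\frac{\varphi(si)}{i^2}.$$

Group the terms of (2) into the ranges $si\le r<s(i+1)$, and group the terms of $Q(2R)$ into consecutive pairs. Monotonicity and doubling give

$$\rho\,\varphi(s)\le D\,Q(k'),\qquad Q(2R)\le2D\,Q(R). \tag{9}$$

Since $Q(1)=\varphi(s)$, it follows that if $k'<k_0$, then $\rho$ is bounded in terms of $D$ alone. We claim no hardness in that case.

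If $k'\ge k_0$, apply Theorem 1 with $k'$ in place of $k$, and multiply all the lists by $s$. They remain in $L$. A satisfiable system gives energy at most $D\varphi(s)$. For a far system, let $R=\lfloor ck'\rfloor\ge ck'/2$. Every admissible configuration has the form $sX$, with $X$ admissible for the original lists, and

$$E(sX)\ge\sum_{i=1}^R\big(\varphi(si)-\varphi(s(i-1))\big)W_X(i)
\ge c\sum_{i=1}^R\frac{\varphi(si)-\varphi(s(i-1))}{i}\ge\frac c2\,Q(R).$$

The last step is summation by parts. As $k'\le2R/c$, (9) shows that $Q(R)$ is at least $\rho\,\varphi(s)$ times a positive constant depending only on $D$. The gap between the two cases is thus at least such a constant times $\rho$.

**Pixel grids.** These instances can be drawn on an image. Number the vertices $1,\dots,n$, and take the 8-neighbor grid on $\{0,\dots,3n+1\}^2$. Let $P_i$ consist of the pixels $(x,y)$ on the diagonal $x-y=2i$ or on the antidiagonal $x+y=2n+2i+1$. By parity, these sets are disjoint.

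The pixel $(n+i+j,\ n+j-i)$ lies on the diagonal of $P_i$, and its right neighbor lies on the antidiagonal of $P_j$. Hence each $P_i$ is connected, and any two of the sets are adjacent.

Give the data term of vertex $i$ to one pixel of $P_i$, and the weight $\alpha_{ij}$ to one grid edge between $P_i$ and $P_j$. Give a large constant weight to the edges inside each $P_i$. Set all other weights and data terms to zero. Since $g(x)\ge\varphi(1)>0$ for $x\ne0$, a configuration with energy below the lower bound would have to be constant on each $P_i$. It would then give a configuration of the original graph with the same energy. The gap is therefore preserved.

**The upper bound.** We use the standard method of random hierarchical partitions (Bartal [2]), together with the following result of Kleinberg and Tardos [10]. If the pair cost is an ultrametric on the labels, a randomized polynomial time algorithm achieves an absolute constant ratio. They state this for hierarchically well-separated trees, which approximate any ultrametric within a constant factor.

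Let $K$ be the least power of two with $K\ge k$. Translate $L$ by a uniformly random vector of $\{0,\dots,K-1\}^d$, and subdivide $\{0,\dots,2K-1\}^d$ into dyadic cubes. For distinct labels $x,y$, let $\Delta(x,y)=\varphi(r)$, where $r$ is the side of the smallest cube containing both. With $\Delta(x,x)=0$, this is an ultrametric, and $g(x-y)\le D\Delta(x,y)$.

Let $\ell=\|x-y\|\geq1$. The side $r$ exceeds $\ell$. The cubes of side $r/2$ separate $x$ from $y$ with probability at most $2d\ell/r$. Hence, summing over powers of two,

$$\mathbf E\,\Delta(x,y)\le\sum_{\ell<r\le2K}\frac{2d\ell\,\varphi(r)}{r}.$$

At most three terms have $r<8\ell$, and each is at most $2dD^3\varphi(\ell)$. A term with $r\ge8\ell$ is at most

$$dD^3\ell\sum_{r/8\le i<r/4}\frac{\varphi(i)}{i^2}.$$

These ranges of $i$ are disjoint and lie in $[\ell,k]$. By (2),

$$\mathbf E\,\Delta(x,y)\le7dD^3\rho\,\varphi(\ell)\le7dD^3\rho\,g(x-y).$$

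Run the algorithm of [10] with the pair cost $\Delta$. An optimal configuration for (1) has expected energy at most $7dD^3\rho\min E$ under $\Delta$. Returning from $\Delta$ to $g$ loses at most the factor $D$. The resulting ratio is $O(dD^4\rho)$, and the two bounds meet.

**Theorem 3.** *Let $d\ge2$, and let $g$ be a regular prior with profile $\varphi$ and constant $D$.*

1. *A randomized algorithm, running in time polynomial in the size of the instance, approximates the minimum of (1) with ratio $O(dD^4\rho_\varphi(k))$.*
2. *There is $c_D>0$, depending only on $D$, such that for every fixed $k$ with $c_D\rho_\varphi(k)>1$, approximation within the factor $c_D\rho_\varphi(k)$ is NP-hard. This holds even on 8-neighbor pixel grids with nonnegative edge-dependent weights.*

For a norm, $\rho_\varphi(k)=\Theta(\log k)$. Taking $d=2$, we conclude that metric labeling is NP-hard to approximate within $\Omega(\log|L|)$, which matches the upper bound of [6, 10].

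## 5 Conclusion

Among even convex priors that vanish at the origin, and with arbitrary nonnegative data terms, the linear order in Ishikawa's method marks the boundary of tractability. A prior that depends on one linear form is solved exactly. For every other one, no ratio independent of the number of levels is possible unless P = NP. For regular priors on two or more channels, random dyadic partitions are optimal up to a constant, whether or not the prior is convex.

These are worst-case, asymptotic results. The constants are too small to say anything at 256 levels, and the dependence on the number of channels is not determined. The hard instances use edge-dependent weights and nonconvex data terms that couple the channels. We make no claim for the 4-neighbor grid. For convex priors that are neither ridge nor regular, such as one that grows linearly in one channel and quadratically in another, Theorem 2 gives a lower bound that need not be tight.
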